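\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\Mf}{\mathsf{M}}
\newcommand{\bb}{\mathbf{b}}

\title{Exact optimal learning curves for saturated hierarchical data\\ with power-law distributed features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Power-law learning curves have been attributed to Zipf-distributed features and to hierarchical composition. We compute the Bayes-optimal curve for data that have both: Random Hierarchy Models with arbitrary frequencies for the lowest-level rules and with saturated upper levels, where every tuple is grammatical. Suppose that the number $v$ of symbols is large, that the depth is $v^{o(1)}$, and that the upper rules are either given or far fewer than the lowest-level rules being learnt. Then the cumulative cross-entropy obeys a one-dimensional variational formula. We solve it for an infinite Zipf law $f_k\propto k^{-(1+a)}$. If all data have the same large depth, the loss stays at chance up to an explicit sample size, drops discontinuously by the fraction $e^{-1/a}$, and then approaches a power law of exponent $a/(1+a)$. If the depth is geometrically distributed, so that a datum has more than $n$ features with probability of order $n^{-\gamma}$, $\gamma<1$, the exponent becomes $a\gamma/(1+a\gamma)$: the hierarchy multiplies the Zipf exponent. At finite $v$, with the same rules at all upper levels, this exponent formula still holds, with $\gamma$ determined by a spectral radius of the rules. These results concern optimal learners, not gradient descent.
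\end{abstract}

\section{Introduction}

The test loss of large models often decays as a power of the number $P$ of training data~\cite{kaplan}. Which property of the data sets the exponent? One answer is Zipf's law. If each datum calls on a single feature, and the $k$-th feature has frequency $\propto k^{-(1+a)}$, the error decays as $P^{-a/(1+a)}$~\cite{hutter,michaud}. Another answer is hierarchy. On the Random Hierarchy Model (RHM)~\cite{rhm}, a power law appears as networks resolve longer and longer dependencies~\cite{towards}.

Cagnetta, Kang and Wyart~\cite{ckw} put the two ingredients in one model. Their theory, supported by experiments with deep networks, assigns the classification exponent to Zipf's law and the next-token exponent to the hierarchy. It assumes that each rule is acquired separately, when its correlation with the target becomes detectable.

A label computed by a hierarchy, however, is one constraint on many rules, and what it says about one rule depends on which others are known. We solve this collective inference problem for saturated hierarchies, the setting of the classification experiments in~\cite{ckw}. The two ingredients then produce effects that neither exponent describes alone: a discontinuous onset of learning, and a new exponent that involves both.

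\subsection{Our contributions}

\begin{itemize}
\item We bound the optimal cumulative cross-entropy from both sides by a variational formula (Section~\ref{sec:formula}). The bounds hold for all rule frequencies and all distributions of the depth, provided the maximal depth is small compared with $v/\log v$. They match asymptotically when $v$ is large, the depth is $v^{o(1)}$, and the upper rules are given or comparatively few.
\item In that regime, with an infinite Zipf law and data of equal, diverging depth, we obtain the learning curve in closed form (Section~\ref{sec:class}). Both the cross-entropy and the accuracy jump at a sample size proportional to $vn^{1/a}$, where $n$ is the number of features per datum.
\item For a next-token task with geometrically distributed depth and an infinite Zipf law, the optimal exponent is $a\gamma/(1+a\gamma)$ (Section~\ref{sec:next}). We prove this for every finite $v$ and every saturated set of rules shared by the upper levels. For large $v$ we find the whole curve, which has infinitely many jumps if the branching factor is large. For Latin upper rules, or random ones at large $v$, a one-pass algorithm that is given these rules attains the exponent.
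\end{itemize}

\subsection{Additional related works}

Rigorous guarantees for learning the RHM include the upper bounds of~\cite{ren} for layerwise training and of~\cite{latents} for latent prediction, both with uniform rules. Sharp Bayes-optimal transitions and scaling laws have been studied in teacher networks with power-law weights~\cite{nguyen,defilippis}, whose inputs are not made of discrete rare features.

Michaud et al.~\cite{michaud} call a datum \emph{polygenic} if it needs several features, and derive their scaling law for one feature per datum. Bipartite graphs between texts and skills were introduced in~\cite{arora}. The works~\cite{liao,nayak} derive emergence on such graphs for learners that acquire skills by peeling. We also use a bipartite graph, and our one-pass algorithm is a peeling rule, but our learning curves are optimal over all learners.

The asymptotic matching number of locally tree-like random bipartite graphs with finite mean degrees is due to Bordenave, Lelarge and Salez~\cite{bls}. Proposition~\ref{prop:match} is a non-asymptotic version of their formula for our graphs, with a different proof that needs no moment assumption. Interpolation with added one-variable constraints is familiar from the rank of sparse random matrices~\cite{rank}. Theorem~\ref{thm:noise} follows the entropy method of~\cite{haussler,yang}, and its rate has the same algebraic form as rates for kernel classification~\cite{cui}.

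\section{Notation and setup}\label{sec:setup}

\paragraph{Hierarchical generative model.} Fix the number of symbols $v\ge2$ and the branching factor $s\ge2$. The grammar has three parts.
\begin{itemize}
\item[\emph{i)}] A \emph{table} is a map $g:[v]^s\to[v]$ that takes each value $m=v^{s-1}$ times. It encodes the equiprobable rules $g(\bb)\to\bb$. Every tuple is grammatical, so we call the level \emph{saturated}. The upper levels use tables $g_1,g_2,\dots$. \emph{Random tables} are uniformly distributed, and are either independent or identical across levels.
\item[\emph{ii)}] The right-hand side of a lowest-level rule is called a \emph{word}. There are $v$ words of each rank $k$. The \emph{lexicon} $\sigma$ assigns them to the $v$ symbols by a uniformly random bijection, independently for each rank. A symbol emits its word of rank $k$ with probability $f_k$, where $\sum_kf_k=1$.
\item[\emph{iii)}] Each datum has a \emph{height} $h\ge0$, which may be random. A uniform root symbol $Y$ is expanded by the rules of $g_h,\dots,g_1$ and then by the lexicon.
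\end{itemize}
Equivalently, the input $X$ consists of $n=s^h$ independent words, a word $w$ of rank $k$ having probability $p_w=f_k/v$. The label $Y$ is computed by applying $\sigma$ to the words and then the tables. In particular, the law of $X$ does not depend on $\sigma$ or on the tables.

With $h=L-1$ fixed and $m$ ranks, this is the depth-$L$ classification data set of~\cite{ckw} with $m=v^{s-1}$. By the \emph{Zipf lexicon} we mean the infinite one, as in~\cite{hutter}:
\[
f_k=k^{-(1+a)}/\zeta(1+a),\qquad k\ge1,\quad a>0 .
\]

\paragraph{Learning setup.} The learner knows the law of $X$ and sees $P$ independent labelled data. It does not know $\sigma$. The tables are either \emph{given}, or random and \emph{hidden}. Averaged over the unknown parts of the grammar, the smallest possible test cross-entropy is
\[
\Loss(P)=H(Y_{P+1}\mid X_1,\dots,X_{P+1},Y_1,\dots,Y_P).
\]
We write $\varepsilon(P)$ for the smallest possible test error. Both are non-increasing in $P$. The cumulative loss is
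\[
H(P)=\sum_{j<P}\Loss(j)=H(Y_1,\dots,Y_P\mid X_1,\dots,X_P).
\]
Logarithms are natural, and sample sizes are rounded down.

\section{Theoretical background}

\subsection{One feature per datum}

The mean number of distinct words in a Poisson sample of mean size $T$ is Heaps' curve
\[
V(T)=\sum_w\bigl(1-e^{-Tp_w}\bigr).
\]
Its derivative is the mean mass of the unseen words. This is the error in Hutter's model~\cite{hutter}, and it decays as $T^{-a/(1+a)}$ for the Zipf lexicon.

\subsection{Many features per datum}

If the unknown words have total mass $M$, a datum contains one of them with probability
\[
\phi(M)=1-\E(1-M)^n ,
\]
where the mean is over the height. This function is concave and increasing, with $\phi(0)=0$ and $\phi(1)=1$. The classification curve proposed in~\cite{ckw} is $\phi(M_P)$, where $M_P$ is the mass of the ranks with $vm^{L-1}/f_k\ge P$. The same structure underlies the argument that emergence is a mirage, in which a nonlinear metric is applied to a smoothly improving accuracy per unit~\cite{mirage}. We will see that, for the optimal learner, $M$ is chosen by a minimisation and need not vary continuously.

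\section{A variational formula for the learning curve}\label{sec:formula}

Define the Legendre transform of Heaps' curve, and the function $\Phi$, by
\begin{equation}\label{eq:Phi}
R(M)=\sup_{T\ge0}\,[V(T)-TM],\qquad
\Phi(P)=\min_{0\le M\le1}\,[R(M)+P\phi(M)] .
\end{equation}
One can read $\Phi$ as a description length. The learner leaves a mass $M$ of words unresolved, pays $R(M)$ symbols to describe the others, and memorises the $P\phi(M)$ labels that it cannot explain.

We need one property of the tables. Given maps $\pi_1,\dots,\pi_s:[v]\to[v]$, put $\pi(\bb)=(\pi_1(b_1),\dots,\pi_s(b_s))$. A table is \emph{$\theta$-scrambling} if, for all such maps, $g(\pi(\bb))=g(\bb)$ holds for at most a fraction $\theta$ of the tuples with $\pi(\bb)\ne\bb$. Set $\theta_v=80s\log v/v$.

\begin{lemma}\label{lem:scr}
(i) A random table is $\theta_v$-scrambling with probability at least $1-v^{-30}$.

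(ii) Let the tables be $\theta$-scrambling, and let $(b_i,b'_i)_{i\le s^h}$ be independent pairs of symbols with each $b_i$ uniform. Given $\bb\neq\bb'$, the two sequences have the same root with probability at most $h\theta$.
\end{lemma}

\begin{theorem}\label{thm:main}
Let $(f_k)$ be arbitrary, and let the height have any law on $\{0,\dots,\bar h\}$. Suppose that the tables are given and $\theta$-scrambling, with $e/v\le\bar h\theta\le1/e$. Then, for every $P\ge1$ and with $\Phi=\Phi(P)$,
\[
\bigl(\Phi-4\Phi^{5/6}\bigr)\log\frac1{e\bar h\theta}\;\le\;H(P)\;\le\;\bigl(1+P^{-1/2}\bigr)\,\Phi\log v .
\]
For hidden tables the same holds with $\theta=\theta_v$, after multiplying the lower bound by $1-\bar hv^{-30}$ and adding $\bar hv^s\log v$ to the upper bound.
\end{theorem}

The \emph{large-vocabulary regime} is the limit $v\to\infty$ with $s$ fixed and $\bar h=v^{o(1)}$, the tables being either given and $\theta_v$-scrambling, or hidden. In this regime
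\begin{equation}\label{eq:asym}
H(P)=(1+o(1))\,\Phi(P)\log v
\end{equation}
whenever $\Phi\to\infty$ and, for hidden tables, $\bar hv^s=o(\Phi)$. For $n=1$ we have $\Phi=V$, which recovers Hutter's theory.

The proof passes through the bipartite graph that joins each training input to its words. Let $\nu$ be the size of a maximum matching in this graph, and let $\bar\nu(P)=\E\nu$.

\begin{proposition}\label{prop:ent}
With given tables, $H(P)\le\bar\nu(P)\log v$. If they are $\theta$-scrambling and $e/v\le\bar h\theta\le1/e$, then also $H(P)\ge\bar\nu(P)\log(1/(e\bar h\theta))$.
\end{proposition}

\begin{proposition}\label{prop:match}
For every word distribution, every law of $n$ and every $P\ge1$,
\[
\Phi-4\Phi^{5/6}\le\bar\nu(P)\le(1+P^{-1/2})\Phi .
\]
\end{proposition}

The lemma and the propositions are proved in Appendices~\ref{app:scr}--\ref{app:match}. Together they give Theorem~\ref{thm:main}, since hiding the tables increases $H(P)$ by an amount between $0$ and their entropy, which is at most $\bar hv^s\log v$.

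\section{Root classification}\label{sec:class}

Here all data have the same height. The proofs are in Appendix~\ref{app:class}.

\subsection{Deep hierarchies}

For the Zipf lexicon, $R(M)=c_a\,v\,M^{-1/a}+O(v)$, where
\[
c_a=a\left(\frac{\Gamma\bigl(a/(1+a)\bigr)}{1+a}\right)^{(1+a)/a}\zeta(1+a)^{-1/a}.
\]

\begin{theorem}\label{thm:jump}
Take the Zipf lexicon in the large-vocabulary regime, with a deterministic height $h\to\infty$. Put
\[
P_c=(ea)^{1/a}c_a\,v\,n^{1/a},\qquad n=s^h .
\]
If the tables are hidden, assume that $hv^s\log v=o(P_c)$. Then
\[
\frac{\Loss(tP_c)}{\log v}\longrightarrow
\begin{cases}1,&0<t<1,\\ 1-e^{-x(t)},&t>1,\end{cases}
\]
where $x(t)$ is the unique solution in $(0,1/a)$ of
\begin{equation}\label{eq:xt}
t=e^{x-1/a}\,(ax)^{-(1+a)/a}.
\end{equation}
Moreover, $\varepsilon(tP_c)\to1$ for $t<1$, whereas $\limsup\varepsilon(tP_c)\le1-c$ for all $t>1$, with $c>0$ depending only on $a$.
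\end{theorem}

The condition on hidden tables holds, for instance, when $h=\lceil(\log v)^2\rceil$.

As $t\downarrow1$ we have $x(t)\to1/a$, so the loss drops by the fraction $e^{-1/a}$, whatever the branching factor. For $a=1$ it falls from $\log v$ to about $0.63\log v$ at $P_c\approx1.30\,vn$. For large $t$,
\[
1-e^{-x(t)}\sim a^{-1}e^{-1/(1+a)}\,t^{-a/(1+a)},
\]
so the exponent found in~\cite{ckw} is also that of the optimal learner. The onset of learning is different. It is a first-order transition, and it is visible in the cross-entropy itself.

\subsection{Hierarchies of bounded depth}

The discontinuity needs neither a diverging depth nor Zipf's law.

\begin{proposition}\label{prop:finite}
Fix $h$ with $s^h\ge3$. Let $v\to\infty$ with given $\theta_v$-scrambling tables, and let $(f_k)$ converge in $\ell^1$. There are $t_c,\delta>0$ such that $\Loss(tv)/\log v\to1$ for $0<t<t_c$, while $\limsup\Loss(tv)/\log v\le1-\delta$ for all $t>t_c$.
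\end{proposition}

This covers the data of~\cite{ckw} with $m=v^{s-1}$, Zipf rules at the bottom and $L\ge3$, when the upper rules are given.

\section{Next-token prediction}\label{sec:next}

In next-token prediction, dependencies of all lengths coexist. In~\cite{towards,ckw}, the excess loss of a context of length $s^\ell$ decays geometrically with $\ell$. We build this property into a saturated grammar. A sentence is a phrase of random height followed by one token that names its root, with
\[
\Pb\{h=j\}\propto q^j,\qquad 0<q<1 .
\]
Predicting the last token is then the problem of Section~\ref{sec:setup}. This is a variable-depth variant of the next-token task of~\cite{ckw}, not the same data set.

Call a table \emph{Latin} if changing one argument always changes its value. With Latin tables, a predictor that knows the grammar and the height, but sees only $s^\ell$ words, has loss $q^{\ell+1}\log v$. The loss therefore decays with the context length with exponent $\log(1/q)/\log s$, the analogue of the entropy exponent of~\cite{deriving}. Throughout this section the lexicon is Zipf and
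\[
\alpha=\frac{a\gamma}{1+a\gamma}.
\]
The proofs are in Appendices~\ref{app:exp} and~\ref{app:var}.

\subsection{The exponent at finite vocabulary size}

The exponent depends on the hierarchy only through its sensitivity to noise. Let $\psi(\mu)$ be the probability that the label changes when each of the $n$ lowest symbols is independently resampled with probability $\mu$.

\begin{theorem}\label{thm:noise}
Fix $v\ge2$ and any law of $n$, and let $Y=F_n(\sigma(w_1),\dots,\sigma(w_n))$ for arbitrary given functions $F_n:[v]^n\to[v]$. If $\psi(\mu)=\mu^{\gamma+o(1)}$ as $\mu\to0$, with $\gamma>0$, then $\varepsilon(P)$ and $\Loss(P)$ are both $P^{-\alpha+o(1)}$ as $P\to\infty$.
\end{theorem}

For a table $g$, let $B$ be the matrix indexed by ordered pairs of distinct symbols, with entries
\[
B_{(b,b'),(c,c')}=\sum_{i=1}^s\Pb\{g(\mathbf u^{i\to b})=c,\ g(\mathbf u^{i\to b'})=c'\}.
\]
Here $\mathbf u$ is uniform on $[v]^s$, and $\mathbf u^{i\to b}$ has its $i$-th entry replaced by $b$. Let $\lambda$ be the spectral radius of $B$. The row sums show that $\lambda=s$ for a Latin table, and that $(1-\theta)s\le\lambda\le s$ for a $\theta$-scrambling one.

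\begin{theorem}\label{thm:exp}
Fix $v\geq2$ and any table $g$, given and used at all levels. Let $\Pb\{h=j\}=(1-q)q^j$ for all $j\ge0$. Then $\varepsilon(P)$ and $\Loss(P)$ are both $P^{-\alpha+o(1)}$, with
\[
\gamma=\frac{\log(1/q)}{\log\lambda}\ \text{ if } q\lambda>1,\qquad \gamma=1\ \text{ otherwise.}
\]
A learner that is not told $g$ can attain the same exponent.
\end{theorem}

For $q\lambda\le1$, Zipf's law alone sets the exponent. For $q\lambda>1$, the hierarchy replaces $a$ by $a\gamma$. This is what~\eqref{eq:Phi} suggests, by balancing $M^{-1/a}$ against $PM^\gamma$. Learning rank $k$ at $P\propto1/f_k$ would give the strictly smaller exponent $\gamma a/(1+a)$.

\subsection{The full curve at large vocabulary size}

Now let $1/s<q<1$ and $\gamma=\log(1/q)/\log s$. Define $\Lambda=s^{1/a}/q$, so that $\Lambda^{-\alpha}=q$, and
\[
\chi(x)=\sum_{j\in\mathbb Z}q^j\bigl(1-e^{-s^jx}\bigr),\qquad
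G(t)=\min_{x>0}\,\bigl[x^{-1/a}+t\chi(x)\bigr].
\]

\begin{theorem}\label{thm:cascade}
Let $\Pb\{h=j\}\propto q^j$ on $\{0,\dots,\bar h\}$, in the large-vocabulary regime. Let $\ell\to\infty$ with $\bar h-\ell\to\infty$, and put $P_\ell=c_av\Lambda^\ell/(1-q)$. If the tables are hidden, assume that $\bar hv^{s-1}=o(s^{\ell/a})$. Then, at every $t>0$ where $G$ is differentiable,
\[
\Loss(tP_\ell)=(1-q)\,q^\ell\,\bigl(G'(t)+o(1)\bigr)\log v .
\]
The limit curve is positive and satisfies $G'(\Lambda t)=\Lambda^{-\alpha}G'(t)$. If $s\ge s_0(a,\gamma)$, it has a jump in every interval $[t,\Lambda t)$.
\end{theorem}

The curve is thus $P^{-\alpha}$ times a log-periodic function. For large $s$, the power law is the envelope of infinitely many first-order transitions.

\subsection{An efficient learner}

Keep a set of candidate symbols for each word, initially $[v]$, and call the word \emph{resolved} when only one remains. When a training datum has exactly one position with an unresolved word, delete the candidates for that word that contradict the label. Predict by evaluating the tree whenever all words are resolved. This takes one pass and $O(vn)$ table look-ups per datum.

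\begin{proposition}\label{prop:online}
Let $1/s<q<1$, $\gamma=\log(1/q)/\log s$, and $\Pb\{h=j\}\propto q^j$ on $\{0,\dots,\bar h\}$. Suppose that the tables are given, and are either Latin (with $\bar h=\infty$ allowed) or $\theta$-scrambling with $2v(e\bar h\theta)^2\le1$. For $P\ge v$, the mean test error of this learner is at most $C(P/v)^{-\alpha}$, where $C$ depends only on $a,s,q$.
\end{proposition}

\section{Conclusions}

For saturated hierarchies over a large lexicon, the optimal learning curve follows from two ingredients: Heaps' curve of the features, and the law of the number of features behind a label. When that number is fixed and large, Zipf's law sets the exponent and composition makes the onset of learning discontinuous. When it has a heavy tail, the two ingredients enter the exponent through the product $a\gamma$. Scaling laws and abrupt transitions then come from the same minimisation.

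\section*{Limitations}

Saturation is essential. If some tuples are ungrammatical, the inputs alone carry information about the rules, and our lower bounds do not apply. We therefore make no claim about the transformer experiments of~\cite{ckw}, nor about the loss averaged over all positions of a text. With hidden tables, the exact curves require the lexicon to dominate the description length, which excludes a lexicon with only $v^{s-1}$ ranks. The exact curves are for the cross-entropy; for the error we prove the jump and the exponents. We do not show that any efficient algorithm reaches the threshold $P_c$.

\appendix

\section{Scrambling tables: proof of Lemma~\ref{lem:scr}}\label{app:scr}

We use twice the inequality $N(N-1)\cdots(N-u+1)\ge(N/e)^u$ for $u\le N$. It shows that a random table takes prescribed values on $u$ tuples with probability at most $(e/v)^u$. It also shows that the lexicon takes prescribed values on $u$ words with probability at most $(e/v)^u$.

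\paragraph{Part (i).} We may assume $\theta_v<1$, so that $s<v$. Fix maps $\pi_1,\dots,\pi_s$ with $j\ge1$ non-fixed points in total. They move $N\ge jv/s$ tuples. Join each moved tuple $\bb$ to $\pi(\bb)$. All out-degrees are at most one, so the cycles of this graph are disjoint. Removing one edge from each cycle splits the $N$ edges into two forests.

A forest with $r$ edges and $c\le r$ nontrivial components has $r+c$ non-isolated vertices. Hence $g$ is constant along all its edges with probability at most $v^c(e/v)^{r+c}\le(e^2/v)^r$. If $\pi$ violates scrambling, then $g$ is constant along $r=\lceil\theta_vN/2\rceil\ge40j\log v$ edges of one of the two forests. Since $\theta_vv\ge160\log2\ge2e^4$, this has probability at most
\[
2\binom Nr\Bigl(\frac{e^2}v\Bigr)^r\le2\Bigl(\frac{2e^3}{\theta_vv}\Bigr)^r\le2e^{-r}\le2v^{-40j}.
\]
There are at most $(sv^2)^j\le v^{3j}$ choices of $\pi$. Summing over $j$ gives at most $v^{-30}$.

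\paragraph{Part (ii).} Assume $\theta\le1$, and consider first $h=1$. We can write $b_i'=\pi_i(b_i)$ with random maps $\pi_i$ independent of $\bb$. Conditioning on these maps gives $\Pb\{g(\bb)\ne g(\bb')\}\ge(1-\theta)\Pb\{\bb\ne\bb'\}$.

In a taller tree, the pairs of symbols at the children of a node are independent, with uniform first entries, so this bound applies at every node. For $c,x_i\in[0,1]$, concavity in $c$ gives $1-\prod_i(1-cx_i)\ge c\,(1-\prod_i(1-x_i))$. By induction, the roots differ with probability at least $(1-\theta)^h\Pb\{\bb\ne\bb'\}$. Finally, $(1-\theta)^h\ge1-h\theta$. \qed

\section{Entropy and matchings: proof of Proposition~\ref{prop:ent}}\label{app:ent}

Write $\nu(I)$ for the matching number of a family $I$ of inputs. We use three standard results. First, $\nu(\cdot)$ is the rank function of a matroid. Second, by K\"onig's theorem, $\nu$ is the minimum size of a vertex cover~\cite{lp}. Third~\cite{blm}, let $Z\ge0$ be a function of independent variables, and let $Z_i$ not depend on the $i$-th one. If $0\le Z-Z_i\le1$ and $\sum_i(Z-Z_i)\le Z$, then $\log\E e^{yZ}\le(e^y-1)\E Z$ for $y\geq0$. A matroid rank satisfies these conditions, so
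\begin{equation}\label{eq:mgf}
\E\,2^\nu\le e^{\bar\nu}.
\end{equation}

\paragraph{Upper bound.} Choose a minimum vertex cover as a function of the inputs. An input outside the cover has all its words in the cover. So all labels are determined by $\nu$ symbols: the labels of the inputs in the cover and the values of $\sigma$ on the words in the cover.

\paragraph{Lower bound.} Put $\Theta=\bar h\theta$. Under $\Pb$, let $\sigma'$ be an independent copy of $\sigma$. Let $\mathcal A$ be the event that both lexicons give the same $P$ labels, and let $Z=\Pb\{\mathcal A\mid X_1,\dots,X_P,\sigma\}$. Then $H(P)=-\E\log Z$. Let $\Q$ have density $\mathbf 1_{\mathcal A}/Z$ with respect to $\Pb$. Under $\Q$, the inputs and $\sigma$ keep their law, and $\sigma'$ is a sample from the posterior.

Let $W=\{w:\sigma(w)=\sigma'(w)\}$, let $I$ index the inputs whose words all lie in $W$, and set
\[
N=P-|I|+\nu(I)\ge\nu .
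\]
Condition on $\sigma$, $\sigma'$, $I$ and the inputs in $I$. The other inputs are independent, each conditioned to contain a word outside $W$. By Lemma~\ref{lem:scr}(ii), each receives equal labels with probability at most $\Theta$. Hence
\[
\E\bigl[\mathbf 1_{\mathcal A}\Theta^{-N}\bigr]\le\E\,\Theta^{-\nu(I)} .
\]

Now condition on the inputs and on $\sigma$ instead. Fix a maximum matching, with set of words $U$, and a minimum cover. Every cover vertex is matched, and every matching edge contains exactly one cover vertex. The cover vertices in $I\cup W$ cover all edges at $I$. Sending each of them to the word of its matching edge is an injection into $U\cap W$. Thus $\nu(I)\le|U\cap W|$, and the conditional mean of $\Theta^{-\nu(I)}$ is at most
\[
\sum_{S\subseteq U}(\Theta^{-1}-1)^{|S|}(e/v)^{|S|}\le\Bigl(1+\frac e{v\Theta}\Bigr)^\nu\le2^\nu .
\]
With~\eqref{eq:mgf}, this gives $\E_\Q[Z\Theta^{-N}]\le e^{\bar\nu}$. By Jensen's inequality,
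\begin{equation}\label{eq:key}
\E_\Q[N]\,\log(1/\Theta)\le H(P)+\bar\nu .
\end{equation}
Since $N\ge\nu$, the lower bound follows. \qed

\section{The matching number: proof of Proposition~\ref{prop:match}}\label{app:match}

\paragraph{Three facts.} For a finite family of inputs, call a word \emph{free} if some maximum matching leaves it uncovered. Call an input \emph{redundant} if deleting it does not lower $\nu$. The \emph{core} $\mathcal C$ is the set of words that occur in redundant inputs.
\begin{itemize}
\item[(F1)] A new input increases $\nu$ if and only if it contains a free word. Indeed, a larger matching consists of an edge at the new input and an old maximum matching.
\item[(F2)] New inputs can only shrink the set of free words, by (F1) for one-word inputs and submodularity. An input that does not increase $\nu$ leaves this set unchanged, since the old maximum matchings remain maximum.
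\item[(F3)] $\nu=|\mathcal C|+\#\{\text{non-redundant inputs}\}$. To see this, let $S$ be the family of redundant inputs. The others are the coloops of the matroid, so $\nu=\nu(S)+\#\{\text{non-redundant inputs}\}$, and each member of $S$ is redundant within $S$. By (F1) and (F2), no word of $\mathcal C$ is free for $S$. Hence $\nu(S)=|\mathcal C|$.
\end{itemize}

\paragraph{Poissonisation.} Take a Poisson number of inputs with mean $P$. Add an independent Poisson number, with mean $T$, of one-word inputs drawn from $p$. Let $r(P,T)$ be the mean matching number, and let $\Mf$ be the total mass of the free words. By (F1),
\[
\partial_Pr=\E\phi(\Mf),\qquad\partial_Tr=\E\Mf,\qquad r(0,T)=V(T).
\]
The Mecke formula~\cite{last} and (F3) give
\begin{equation}\label{eq:mecke}
r=\E|\mathcal C|+P\,\E\phi(\Mf)+T\,\E\Mf .
\end{equation}
The Poisson Poincar\'e inequality~\cite{last} bounds the variance of a functional by the integral of its mean squared increment on adding a point. Here it gives $\operatorname{Var}\nu\le P\,\E\phi(\Mf)+T\,\E\Mf\le r$.

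We show that $r_0=r(P,0)$ satisfies $\Phi-4\Phi^{5/6}\le r_0\le\Phi$. This suffices. By (F1) and (F2), $\bar\nu$ is concave and increasing, with $\bar\nu(0)=0$. So, for $\Pi$ Poisson with mean $P$,
\[
\bar\nu(P)\ge r_0\ge\bar\nu(P)\,\E\min(1,\Pi/P)\ge\bar\nu(P)\bigl(1-\tfrac12P^{-1/2}\bigr).
\]

\paragraph{Upper bound.} Fix $M\in(0,1]$ and put $c=\phi'(M)<\infty$. By concavity,
\[
\frac d{du}\,r\bigl(u,(P-u)c\bigr)=\E[\phi(\Mf)-c\Mf]\le\phi(M)-cM .
\]
Integrating over $[0,P]$ gives $r_0\le V(Pc)-PcM+P\phi(M)\le R(M)+P\phi(M)$. The case $M=0$ is trivial, because $R(0)$ is the number of words.

\paragraph{The core is large.} We claim that
\begin{equation}\label{eq:core}
\E|\mathcal C|\ge R(\E\Mf).
\end{equation}
Fix a word $w$. Let $E_0$ be the family of inputs without $w$, and $E_1$ the family of those with $w$. Start from $E_0$ together with one artificial input $\{w\}$, and add the members of $E_1$ at independent uniform times in $[0,1]$. Let $Z_w$ count the arrivals that fail to increase $\nu$.

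Condition on $E_0$ and on the successful arrivals with their times. By (F2), these determine the free set at all times. They therefore determine the region of (time, input) pairs at which an arrival fails. The configurations compatible with the conditioning are exactly the successful arrivals together with an arbitrary finite configuration in this region. The product form of the law of a finite Poisson process then shows that the failures are Poisson on the region. So $Z_w$ is a mixture of Poisson variables.

Counting the increments of $\nu$ gives
\[
Z_w=\bigl[\,|E_1|+\nu(E_0)-\nu(E_0\cup E_1)\bigr]+\mathbf 1\{w\text{ is not free for }E_0\cup E_1\}.
\]
The bracket is non-negative, and it is positive only if some member of $E_1$ is redundant. Hence $Z_w=0$ implies that $w$ is free, and $Z_w\ge2$ implies that $w\in\mathcal C$.

For a Poisson variable of mean $z$ and any $y\ge0$, concavity gives
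\[
\Pb\{Z_w\ge2\}+y\,\Pb\{Z_w=0\}=1-e^{-z}+(y-z)e^{-z}\ge1-e^{-y}.
\]
The inequality passes to mixtures. Take $y=T'p_w$ and sum over $w$. This gives $\E|\mathcal C|+T'\E\Mf\ge V(T')$ for all $T'\ge0$, which is~\eqref{eq:core}.

\paragraph{Lower bound.} It remains to compare $\E\phi(\Mf)$ with $\phi(\E\Mf)$. Assume $\Phi\ge1$, since otherwise the bound is trivial. Put $b=\Phi^{2/3}$, $J=\lceil\Phi^{1/6}\rceil$ and $\kappa=\Phi^{-1/6}$. If $r_0+(J+1)b\ge\Phi$, we are done. Otherwise, since $r(P,T)\ge V(T)\to R(0)\ge\Phi$, there are $0=T_0<\dots<T_{J+1}$ with $r(P,T_j)=r_0+jb<\Phi$.

Couple these systems by adding one-word inputs, and denote their matching numbers and free masses by $\nu_j$ and $\Mf_j$. Put $m_j=\E\Mf_j$, $u_j=P\phi(m_j)$ and $d_j=T_{j+1}-T_j$. Let $\Delta_j$ be the conditional mean of $\nu_{j+1}-\nu_j$ given the $j$-th system. Then:
\begin{itemize}
\item $0\le\Delta_j\le d_j\Mf_j$, by (F1) and (F2);
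\item $\E\Delta_j=b$ and $\E|\Delta_j-b|\le2\sqrt\Phi$, by the variance bound;
\item $m_{j+1}\le b/d_j\le m_j$, because $\partial_Tr$ is non-increasing in $T$.
\end{itemize}
By concavity of $\phi$,
\[
\E\phi(\Mf_j)\ge\E\min(1,\Delta_j/b)\;\phi(b/d_j)\ge(1-\kappa)\,\phi(m_{j+1}).
\]
With~\eqref{eq:mecke} and~\eqref{eq:core}, this yields
\[
r_0+jb\ge R(m_j)+(1-\kappa)u_{j+1},\qquad0\le j\le J .
\]
The case $j=0$ gives $(1-\kappa)u_1\le\Phi$. Some $j\in\{1,\dots,J\}$ has $u_j-u_{j+1}\le u_1/J$. For this $j$, using $R(m_j)+u_j\ge\Phi$,
\[
r_0+Jb\ge(1-\kappa)\Phi-\Phi/J\ge\Phi-2\Phi^{5/6}.
\]
Since $Jb\le2\Phi^{5/6}$, the proof is complete. \qed

\section{Learning curves for root classification}\label{app:class}

\paragraph{From cumulative to test loss.} Let $u(j)$ be non-increasing, let $P_0\to\infty$, and suppose that $K^{-1}\sum_{j<tP_0}u(j)\to G(t)$ for all $t>0$. Bounding $u$ by its averages over adjacent intervals gives
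\begin{equation}\label{eq:deriv}
P_0\,u(tP_0)/K\to G'(t)\quad\text{wherever }G'(t)\text{ exists.}
\end{equation}
We apply this to $\Loss/\log v$ and to the increments of $\bar\nu$.

\paragraph{The function $R$.} Put $\beta=1/(1+a)$ and $A=\Gamma(1-\beta)\zeta(1+a)^{-\beta}$. For the Zipf lexicon, comparison of the sum with an integral gives
\[
AT^\beta-1\le\sum_k\bigl(1-e^{-Tf_k}\bigr)\le AT^\beta .
\]
Also $\sup_T[AT^\beta-TM]=a(A\beta)^{1+1/a}M^{-1/a}=c_aM^{-1/a}$. Hence
\begin{equation}\label{eq:R}
c_aM^{-1/a}-1\le R(M)/v\le c_aM^{-1/a}.
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:jump}: cross-entropy.} Substitute $M=x/n$ in~\eqref{eq:Phi}. By~\eqref{eq:R},
\[
\Phi(tP_c)/P_c\to G_\infty(t)=\inf_{x>0}\bigl[(eax)^{-1/a}+t(1-e^{-x})\bigr].
\]
The bracket tends to $t$ as $x\to\infty$. It is smaller than $t$ somewhere if and only if $t>\min_xe^x(eax)^{-1/a}$. This minimum equals $1$ and is attained at $x=1/a$. So $G_\infty(t)=t$ for $t\le1$.

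For $t>1$, the infimum is attained. The derivative of the bracket is $e^{-x}(t-\tau(x))$, where $\tau(x)$ is the right-hand side of~\eqref{eq:xt}. The function $\tau$ decreases from $+\infty$ on $(0,1+1/a)$, increases afterwards, and satisfies $\tau(1/a)=1$. The only local minimum is therefore $x(t)$, and $G_\infty'(t)=1-e^{-x(t)}$. Now apply~\eqref{eq:asym} and~\eqref{eq:deriv}.

\paragraph{Proof of Theorem~\ref{thm:jump}: error.} For $t<1$, Fano's inequality $\Loss\le\log2+\varepsilon\log v$ gives $\varepsilon\to1$.

For $t>1$, choose $1<t_1<t_2<t$ and put $P_i=\lfloor t_iP_c\rfloor$. Suppose first that the tables are given. Draw $\sigma'$ from the posterior given the first $P_2$ data, and use the notation of Appendix~\ref{app:ent}. By~\eqref{eq:key} and $H\le\bar\nu\log v$, we have $\E_\Q[N-\nu]=o(P_c)$.

Let $D$ be the set of $i\in(P_1,P_2]$ such that $i\notin I$ and $X_i$ has no word that is free for the first $P_1$ inputs. Deleting $D$ does not lower $\nu$, so $\nu\le\nu(I)+P_2-|I|-|D|=N-|D|$. Hence $\E_\Q|D|=o(P_c)$.

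By (F1), Proposition~\ref{prop:match} and~\eqref{eq:deriv}, each $X_i$ with $i>P_1$ has no such free word with probability tending to $e^{-x(t_1)}>e^{-1/a}$. The inputs are exchangeable under $\Q$, so eventually $\E_\Q|I|\ge e^{-1/a}P_2$. With $\eta=e^{-1/a}/2$, it follows that $\Q\{|I|\ge\eta P_2\}\ge\eta$.

Consider the $K=v\lceil n^{1/a}\rceil$ most frequent words. The other words have mass at most $1/(an)$, and $K\le CP_2$ with $C=C(a)$. The probability that some subset of these $K$ words has mass at least $y/n$ and is avoided by $\eta P_2$ inputs is at most $2^{K+P_2}e^{-y\eta P_2}$. This tends to zero for a suitable $y=y(a)$. So, with probability at least $\eta-o(1)$, the complement of $W$ has mass at most $(y+1/a)/n$. The lexicon $\sigma'$ is correct on every input inside $W$. Its mean accuracy is therefore at least $\eta e^{-y-1/a}-o(1)$.

If the tables are hidden, they are $\theta_v$-scrambling with probability $1-o(1)$. Run the procedure for each of the at most $v^{hv^s}$ choices of tables, with arbitrary output if no lexicon fits. Keep the result that does best on the remaining $(t-t_2)P_c$ data. By Hoeffding's inequality and $hv^s\log v=o(P_c)$, this loses $o(1)$ in accuracy. \qed

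\paragraph{Proof of Proposition~\ref{prop:finite}.} Write $R=vR_f$, where $R_f$ depends only on $f$. If $\|f-f'\|_1=\eta$, then $R_{f'}(\min(1,M+\eta))\le R_f(M)$, and symmetrically. Since $\phi$ is $n$-Lipschitz,
\[
\Phi(tv)/v\to G_n(t)=\min_M\bigl[R_f(M)+t-t(1-M)^n\bigr],
\]
where $f$ now denotes the limit distribution.

We have $R_f(1)=0$ and $R_f(M)<\infty$ for $M>0$. Also $R_f(M)\ge(1-M)^2/2$, because $\sum_k(1-e^{-Tf_k})\ge T-T^2/2$. As $n\ge3$, the lower semicontinuous function $R_f(M)/(1-M)^n$ diverges as $M\to1$. It attains a minimum $t_c\in(0,\infty)$ at some $M_c<1$.

Thus $G_n(t)=t$ for $t\le t_c$, while $G_n(t)\le t_c+(t-t_c)\phi(M_c)$ for $t>t_c$. By concavity, all slopes beyond $t_c$ are at most $\phi(M_c)$. Now~\eqref{eq:asym}, \eqref{eq:deriv} and the monotonicity of $\Loss$ give the claim with $\delta=(1-M_c)^n$. \qed

\section{The exponent at finite vocabulary size}\label{app:exp}

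In this appendix, constants may depend on the model but not on $P$ or $\mu$.

\paragraph{Comparison of channels.} For a doubly stochastic $v\times v$ matrix $A$, let $d(A)$ be the probability that the label changes when each lowest symbol passes independently through $A$. Let $F_n=\sum_SF_{n,S}$ be the Efron--Stein decomposition~\cite{odonnell} of the one-hot encoded label. The matrix $A$ preserves constants and mean-zero functions, so
\[
1-d(A)=\E\sum_S\langle F_{n,S},A^{\otimes n}F_{n,S}\rangle,\qquad
1-\psi(\mu)=\E\sum_S(1-\mu)^{|S|}\|F_{n,S}\|^2 .
\]
Here $\E$ is over $n$, and $\sum_S\|F_{n,S}\|^2=1$. Two bounds follow.
\begin{itemize}
\item[(a)] If $A=(1-\mu)\mathrm{Id}+\mu A'$ with $A'$ doubly stochastic, the term indexed by $S$ is at least $(2(1-\mu)^{|S|}-1)\|F_{n,S}\|^2$. Hence $d(A)\le2\psi(\mu)$.
\item[(b)] If all entries of $A$ are at least $\mu/v$, then $A$ has norm at most $1-\mu$ on mean-zero functions. Hence $d(A)\ge\psi(\mu)$.
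\end{itemize}
Two lexicons $\sigma,\sigma'$ give different labels with probability $d(A)$, where $A=\sum_jf_j\Pi_j$ and $\Pi_j$ is the permutation matrix that takes $\sigma$ to $\sigma'$ at rank $j$.

\paragraph{Proof of Theorem~\ref{thm:noise}.} Let $\tau_k=\sum_{j>k}f_j\asymp k^{-a}$. By (a), knowledge of the first $k$ ranks allows prediction with error at most $\delta=2\psi(\tau_k)$. For large $k$, Fano's inequality gives
\[
H(P)\le kv\log v+P\delta\log(ev/\delta).
\]
Taking $k=\lceil P^{1-\alpha}\rceil$ yields $H(P)\le P^{1-\alpha+o(1)}$, because $1-\alpha=1/(1+a\gamma)$. The upper bounds follow from $\varepsilon(P)\le\Loss(P)\le H(P)/P$.

For the lower bound, take $\Pb$ and $\Q$ as in Appendix~\ref{app:ent}. The relative entropy of $\Q$ with respect to $\Pb$ is $H(P)$. Let $\mathcal B$ be the event that some entry of $\sum_{k<j\le2k}\Pi_j$ is below $k/(2v)$. Under $\Pb$, each entry is binomial with parameters $k$ and $1/v$, so $\Pb(\mathcal B)\le v^2e^{-k/(8v)}$. By data processing,
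\[
\Q(\mathcal B)\le\frac{H(P)+\log2}{\log(1/\Pb(\mathcal B))}.
\]
This is at most $1/2$ for some $k=P^{1-\alpha+o(1)}$. Outside $\mathcal B$, (b) gives $d(A)\ge\psi(kf_{2k}/2)$. A posterior sample has at most twice the Bayes error. Therefore
\[
\Loss(P)\ge\varepsilon(P)\ge\tfrac14\psi(kf_{2k}/2)=k^{-a\gamma+o(1)}=P^{-\alpha+o(1)}. \qquad\qed
\]

\paragraph{Proof of Theorem~\ref{thm:exp}.} We show that $\psi(\mu)=\mu^{\gamma+o(1)}$. For $b\ne b'$, let $\delta_j(b,b')$ be the probability that resampling changes a node of height $j$ from $b$ to $b'$. Write $|\delta_j|$ for the sum of these entries. Then $\psi=(1-q)\sum_jq^j|\delta_j|$, and all entries of $\delta_0$ equal $\mu/v^2$.

Resampling the leaves one at a time gives
\[
|\delta_j|\le|\delta_0B^j|\le C_\eta\,\mu(\lambda+\eta)^j\qquad\text{for every }\eta>0 .
\]
Together with $|\delta_j|\le1$, this yields $\psi\le\mu^{\gamma-o(1)}$. The term $j=0$ gives $\psi\ge c\mu$, which settles the case $q\lambda\le1$.

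Suppose that $q\lambda>1$. A node of height $j$ keeps any specified value with probability at least $1/v-|\delta_j|$. Counting only the events where exactly one child changes, we get, entrywise and as long as $v|\delta_j|\le1$,
\[
\delta_{j+1}\ge(1-v|\delta_j|)^{s-1}\,\delta_jB .
\]
Fix $\eta\in(0,1)$ and let $h=\lfloor(1-\eta)\log(1/\mu)/\log\lambda\rfloor$. By the upper bound, $\sum_{j\le h}|\delta_j|\to0$ as $\mu\to0$. So, for small $\mu$, $|\delta_h|\ge\frac12|\delta_0B^h|\ge\mu\lambda^h/(2v^2)$. The term $j=h$ then gives $\psi\ge c\mu^{\gamma+\eta}$. Theorem~\ref{thm:noise} now applies.

If $g$ is not given, use the Bayes predictor with a uniform prior on tables. Its mean cumulative loss under the true table is at most $H(P)+v^s\log v$. Average its predictions over the sample sizes $0,\dots,P-1$. By convexity, the resulting test loss is at most $(H(P)+v^s\log v)/P$. The error of its most likely label is at most this loss divided by $\log2$. \qed

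\section{Variable depth: the full curve and the one-pass learner}\label{app:var}

\paragraph{Proof of Theorem~\ref{thm:cascade}.} Put $K_\ell=c_avs^{\ell/a}=(1-q)q^\ell P_\ell$. The series $\sum_{j\in\mathbb Z}q^j\min(1,s^jx)$ converges, since $1/s<q<1$. By dominated convergence and monotonicity,
\[
\frac{\phi(xs^{-\ell})}{(1-q)q^\ell}\to\chi(x)
\]
locally uniformly in $x>0$. The function $x^{-1/a}$ diverges at $0$, and $\chi$ diverges at $\infty$. So~\eqref{eq:R} gives $\Phi(tP_\ell)/K_\ell\to G(t)$. The limit for $\Loss$ follows from~\eqref{eq:asym} and~\eqref{eq:deriv}.

Since $\chi(x/s)=q\chi(x)$, we have $G(\Lambda t)=s^{1/a}G(t)$, and hence $G'(\Lambda t)=qG'(t)$. Wherever $G$ is differentiable, $G'(t)=\chi(x)>0$ for a minimiser $x$.

Let $\omega(x)=x^{1+1/a}\chi'(x)$. The derivative of the objective defining $G$ is $x^{-1-1/a}(t\omega(x)-1/a)$. As $s\to\infty$ with $\gamma$ fixed,
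\[
\chi'(x)=\sum_js^{(1-\gamma)j}e^{-s^jx}\to e^{-x}.
\]
So, for large $s$, $\omega(1+1/a)>\omega(2+2/a)$, and $\omega'<0$ on some interval. A critical point of the objective in that interval is a strict local maximum. No minimiser lies there, so $G'$ omits an interval of positive values. But $G'$ is monotone, and by the scaling relation it tends to $\infty$ and to $0$ at the two ends of its domain. It must therefore jump, and the jump repeats under $t\mapsto\Lambda t$. \qed

\paragraph{Proof of Proposition~\ref{prop:online}.} Condition on $\sigma$. The true symbol is never deleted. Let $M_i$ be the unresolved mass after $i$ data; it is non-increasing. The mean test error is at most
\[
\E\phi(M_P)\le\frac1P\sum_{i<P}\E\phi(M_i).
\]
Write $\rho_j=\Pb\{h=j\}$ and $M=M_i$. Call the next datum \emph{useful} if $nM\le1$ and exactly one position holds an unresolved word. When $nM\le1$, we have $(1-M)^{n-1}\ge1/e$. The datum is therefore useful with probability at least
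\[
e^{-1}\sum_{j:\,s^jM\le1}\rho_js^jM\ge c\,\phi(M),\qquad c=c(s,q)>0 .
\]
For the last step, note that $\phi(M)\le\sum_j\rho_j\min(1,s^jM)$. The terms with $s^jM>1$ add up to at most $qs/(1-q)$ times the last term with $s^jM\le1$. Given that the datum is useful, its unresolved word has the law $p$ restricted to the unresolved words.

With Latin tables, one useful datum resolves its word. With scrambling tables, put $\Theta=\bar h\theta$ and fix a wrong candidate. Apply Lemma~\ref{lem:scr}(ii) to pairs that differ only by replacing the true symbol with this candidate at the unresolved position. Conditioning the other words to be resolved costs a factor of at most $e$. So the candidate survives each useful datum with conditional probability at most $e\Theta\le1/2$. The mean number of useful data for one word is then at most $2+\sum_{j\ge2}v(e\Theta)^j\le3$.

Let $\tau_k=\sum_{j>k}f_j$. While $M_i\ge2\tau_k$, the word of a useful datum has rank at most $k$ with probability at least $1/2$. There are $vk$ such words. Using $\phi(M)\le CM^\gamma$, we obtain
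\[
\sum_{i<P}\E\phi(M_i)\le CP(2\tau_k)^\gamma+6vk/c .
\]
Taking $k=\lceil(P/v)^{1/(1+a\gamma)}\rceil$ completes the proof. \qed

\end{document}
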